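# Entanglement-Enabled Communication against Non-Causal Classical Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel described a binary multiple-access channel with interference $x\cdot y$ and a jammer who flips at most a fraction $\Lambda$ of the bits. Entangled senders communicate over it for $\Lambda<\sqrt2/4$, while classical senders with memoryless modulators fail for $\Lambda\ge1/4$. We prove that the classical threshold is still exactly $1/4$ for arbitrary modulators that know their whole state sequences in advance. As in the original model, the modulators do not depend on the messages and the jammer does not see the code words. If the receiver is also given one state sequence, the classical sum capacity is exactly $\frac12(1-h(2\Lambda))$ for $\Lambda\le1/4$. For interference defined by any two-player XOR game, we find the non-causal classical threshold and the classical and entanglement-assisted rate regions under causal modulation.

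We complement this by two separations, for modified channels and jammers, in which the encoders are arbitrary. In one of them, an arbitrarily small prescribed jamming power stops all classical communication, while entangled senders achieve the optimal sum rate $1-h(\Lambda)$ for every $\Lambda<1/2$.

## I. Introduction

Can foresight replace entanglement? Senders who know their environment in advance can process it in long blocks, and block strategies are known to win repeated nonlocal games more often than letter-by-letter ones. A claim that some communication task needs entanglement should therefore be tested against them.

Nötzel [1] divides entanglement-assisted communication into two categories. In the first, the channel is a quantum channel. It contains the entanglement-assisted capacity [2] and a recent activation result for a jammed optical link [3]. In the second, all transmitted signals are classical. Gains of this kind were found for interference channels in [4] and for multiple-access channels (MACs) in [5], and general bounds for the MAC appear in [6]. The work [1] (see also [7]) showed that, under jamming, entanglement between the senders can turn a zero capacity into a positive one.

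Its construction rests on the CHSH game [8]. Alice and Bob receive independent uniform bits $x$ and $y$, and try to output bits with $\alpha\oplus\beta=x\cdot y$. The least probability of failure is $1/4$ classically and $(2-\sqrt2)/4$ with entanglement [9]. In the channel of [1], two devices called modulators produce $\alpha$ and $\beta$, the senders add code letters $a$ and $b$, and Charlie receives
$$c=a\oplus b\oplus\alpha\oplus\beta\oplus x\cdot y\oplus s .$$
The bit $s$ belongs to the jammer James, who sees $x\cdot y$, $\alpha$ and $\beta$ and may set $s=1$ in at most $\Lambda n$ of $n$ channel uses. By [1, Theorem 1], classical communication is possible exactly when $\Lambda<1/4$, and entanglement-assisted communication is possible when $\Lambda<\sqrt2/4$. The modulators in that theorem are memoryless: one single-letter correlation is used independently at every position.

The closest later work known to us is by Yao and Jafar [10], who obtain large gains for additive MACs with *causal* state information and no jammer. For the interference $x\cdot y$ they find the classical capacity $1-h(1/4)$. In [11] they activate the zero-error capacity of point-to-point channels, again with causal state information. Product interference with *non-causal* state information was considered, without jamming or entanglement, by Zamir [12]. From there we take the device of handing one state sequence to the decoder.

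We extend the theorem of [1] in three directions.

- We admit arbitrary block modulators. The classical threshold stays at $1/4$, and we determine the whole classical rate region when Charlie knows Alice's states. Memoryless entangled modulation beats every classical block modulator for $0.04\le\Lambda<\sqrt2/4$ (Theorem 1).
- We replace CHSH by any two-player XOR game. The threshold for classical block modulators is half the classical bias of the game. For causal modulators we find the classical and the entanglement-assisted rate regions, so that $\sqrt2/4$ is optimal for CHSH in that class (Theorem 2).
- We drop the division of an encoder into a code book and a modulator. Separations persist in two modified settings, one with a jammer who sees everything and one with a jammer who sees nothing (Theorem 3).

The main new ingredients are the two converses for classical block modulators, based on Lemmas 6 and 7. For entangled *block* modulators we do not find the exact threshold, and show only that it lies between $\sqrt2/4$ and $0.39$.

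**Remark 1.** Block modulators really are stronger than causal ones. Two parallel CHSH games can both be won classically with probability $10/16>(3/4)^2$ [13]; see [14] for more repetitions. With $\alpha=(0,x_1x_2)$ and $\beta=(y_1y_2,0)$, the noise on two letters is
$$\alpha\oplus\beta\oplus x\cdot y=(x_1\oplus y_2)\cdot(y_1,x_2).$$
Its distribution is $(\frac58,\frac18,\frac18,\frac18)$, with entropy below $0.775$ bits per letter. At $\Lambda=0$ this gives a sum rate above $0.225$, whereas the causal optimum is $1-h(1/4)<0.189$. Our converses therefore cannot come from a reduction to memoryless modulators.

## II. Notation and Definitions

Logarithms have base two, $h$ is the binary entropy, and $\bar h(t):=h(\min\{t,1/2\})$. Words of length $n$ carry no superscript, operations on them act letter by letter, and $x_{<i}$, $x_{\le i}$, $x_{>i}$ denote the obvious subwords. The complement of a binary word $x$ is $\bar x$, its Hamming weight is $|x|$, and $d$ is the Hamming distance.

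For a set $A$ of binary words, $\Gamma^rA$ is the set of words at distance at most $r$ from some element of $A$. We put $\operatorname{vol}(n,r):=\sum_{0\le j\le r}\binom nj$. For $r<0$ these are the empty set and $0$. If $r_n\ge0$ and $r_n/n\to\rho$, then $\frac1n\log\operatorname{vol}(n,r_n)\to\bar h(\rho)$. Finally,
$$\Delta(C):=\{(R_A,R_B):R_A,R_B\ge0,\ R_A+R_B\le C\}.$$

**Definition 1 (Channels).** An XOR game $G=(p,g)$ consists of a distribution $p$ on a finite set $\mathbf X\times\mathbf Y$ and a function $g:\mathbf X\times\mathbf Y\to\{0,1\}$. In the channel $\mathcal N_G$, the state pairs $(X_i,Y_i)$ are i.i.d. according to $p$ and
$$c_i=a_i\oplus b_i\oplus\alpha_i\oplus\beta_i\oplus g(x_i,y_i)\oplus s_i .$$
In $\mathcal N_G^+$, Charlie receives $x$ in addition to $c$. For the CHSH game we write $\mathcal N$ and $\mathcal N^+$. A jamming word $s$ is admissible if $|s|\le\Lambda n$, where $\Lambda\in[0,1]$.

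**Definition 2 (Modulators).** A block modulator is a conditional distribution of words $\alpha,\beta\in\{0,1\}^n$ given $x\in\mathbf X^n$ and $y\in\mathbf Y^n$. It has

- type $d$ if $\alpha$ is a function of $x$ and $\beta$ is a function of $y$;
- type $r$ if it is a mixture of modulators of type $d$;
- type $e$ if $\alpha$ and $\beta$ are outcomes of local measurements, selected by $x$ and by $y$ respectively, on a shared state of arbitrary finite dimension.

A modulator of type $d$ or $r$ is causal if $\alpha_i$ and $\beta_i$ depend only on $x_{\le i}$ and $y_{\le i}$ respectively, and on the shared randomness. One of type $e$ is causal if $\alpha_1,\alpha_2,\dots$ are outcomes of successive instruments on Alice's system, the $i$-th being selected by $(x_{\le i},\alpha_{<i})$, and likewise for Bob. The residual noise is the random word $Z$ with letters
$$Z_i:=g(X_i,Y_i)\oplus\alpha_i\oplus\beta_i .$$

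Let $\omega_t(G)$ be the infimum of $\mathbb P(Z=1)$ over modulators of type $t$ with $n=1$. Then $\omega_d=\omega_r$. Since Alice can complement her output, each such modulator satisfies
$$\omega_t\le\mathbb P(Z=1)\le1-\omega_t. \tag{1}$$
For CHSH, $\omega_r=1/4$ and $\omega_e=(2-\sqrt2)/4$ [8], [9].

**Definition 3 (Modulated codes).** A modulated code consists of a modulator, code words $a_1,\dots,a_{M_A}$ and $b_1,\dots,b_{M_B}$ in $\{0,1\}^n$, and a decoder $\varphi(c,x)$. For $\mathcal N_G$ the decoder does not depend on $x$. Put $M:=M_AM_B$ and
$$\mathrm{sp}_x(e):=\tfrac1M\,\big|\{(u,v):\varphi(a_u\oplus b_v\oplus e,x)=(u,v)\}\big| .$$
The success probability of the code is
$$\mathbb E\min_{|s|\le\Lambda n}\mathrm{sp}_X(Z\oplus s). \tag{2}$$

Thus James knows the code, the states and the modulator outputs, but not the transmitted code words. For $\mathcal N$ and memoryless modulators, (2) is the criterion of [1].

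**Definition 4 (Rate regions).** A pair $(R_A,R_B)$ is achievable if there are codes whose success probability tends to $1$, with $\liminf\frac1n\log M_A\ge R_A$ and $\liminf\frac1n\log M_B\ge R_B$. The rate region is the closed convex hull of the achievable non-negative pairs. It is written $\mathcal R_t(\cdot,\Lambda)$ for block modulators of type $t$, and $\mathcal R_t^{\mathrm c}(\cdot,\Lambda)$ for causal ones. The region $\{(0,0)\}$ is called trivial.

**Definition 5 (Unrestricted codes).** In a classical unrestricted code, each sender's entire channel input is an arbitrary function of that sender's message, that sender's whole state sequence, and randomness shared by the two senders. In an entangled unrestricted code, it is the outcome of a local measurement selected by the message and the state sequence. Messages are uniformly distributed.

Against an *omniscient* jammer, the success probability is the probability that the decoder is correct for all admissible $s$ simultaneously. Against a *blind* jammer, it is the minimum over fixed admissible $s$ of the probability that the decoder is correct. Rate regions are defined as in Definition 4.

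## III. Results and Proof of Main Result

The main result concerns the channel of [1].

**Theorem 1.** Let $t\in\{d,r\}$.

1. For classical block modulators,
$$\Delta\big(1-\bar h(\tfrac14+\Lambda)\big)\subset\mathcal R_t(\mathcal N,\Lambda)\subset\mathcal R_t(\mathcal N^+,\Lambda)=\Delta\Big(\frac{1-\bar h(2\Lambda)}2\Big).$$
In particular, both rate regions are trivial if and only if $\Lambda\ge1/4$.
2. For causal modulators,
$$\mathcal R^{\mathrm c}_t(\mathcal N,\Lambda)=\Delta\big(1-\bar h(\tfrac14+\Lambda)\big),\qquad \mathcal R^{\mathrm c}_e(\mathcal N,\Lambda)=\Delta\big(1-\bar h(\tfrac{2-\sqrt2}4+\Lambda)\big).$$
The latter region is trivial if and only if $\Lambda\ge\sqrt2/4$.
3. Let $\eta\approx0.11003$ be the solution of $h(\eta)=1/2$ in $[0,1/2]$. Then $\mathcal R_e(\mathcal N,\Lambda)\subset\Delta(1-\bar h(\eta+\Lambda))$. This region is trivial for $\Lambda\ge0.39$.
4. If $0.04\le\Lambda<\sqrt2/4$, then $\mathcal R_t(\mathcal N^+,\Lambda)\subsetneq\mathcal R_e^{\mathrm c}(\mathcal N,\Lambda)$.

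The agreement of the causal and non-causal classical thresholds is not special to CHSH.

**Theorem 2.** Let $G$ be any XOR game.

1. For $t\in\{d,r\}$, each of $\mathcal R_t(\mathcal N_G,\Lambda)$ and $\mathcal R_t(\mathcal N_G^+,\Lambda)$ is trivial if and only if $\Lambda\ge\frac12-\omega_r(G)$.
2. For $t\in\{d,r,e\}$, we have $\mathcal R_t^{\mathrm c}(\mathcal N_G,\Lambda)=\Delta\big(1-\bar h(\omega_t(G)+\Lambda)\big)$, and memoryless modulators suffice.

Hence, for $\frac12-\omega_r\le\Lambda<\frac12-\omega_e$, memoryless entangled modulators allow communication and no classical block modulator does.

**Theorem 3.** The following hold for unrestricted codes.

1. On $\mathcal N^+$ with an omniscient jammer, the classical rate region is nontrivial for $\Lambda<3/16$ and trivial for $\Lambda>3/16=0.1875$. The entangled region is nontrivial for $\Lambda<2/\pi^2\approx0.2026$.
2. For every $\varepsilon>0$ there is a two-sender channel with finite alphabets, i.i.d. states and a binary output to which a blind jammer adds $s$, with the following properties. Its classical rate region is trivial for all $\Lambda\ge\varepsilon$. Its entangled region equals $\Delta(1-\bar h(\Lambda))$ for all $\Lambda$, and no channel with such an output and jammer has a larger region.

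We derive the theorems from a series of lemmas, proved in Sections IV and VI. The first supplies the direct parts for modulated codes.

**Lemma 4.** Let $\gamma\ge0$, $R_A,R_B>0$ and $R_A+R_B<1-\gamma$. For each $n$, let $(E_j)$ be a family of at most $2^n$ subsets of $\{0,1\}^n$, each of size at most $2^{\gamma n}$. Then, for large $n$, there are code books of sizes $\lceil2^{nR_A}\rceil$ and $\lceil2^{nR_B}\rceil$ and decoders $\varphi_j$ with the following property. Uniformly in $j$ and $e\in E_j$, we have $\varphi_j(a_u\oplus b_v\oplus e)=(u,v)$ for all but a fraction $O(1/n)$ of the pairs $(u,v)$.

Take a memoryless modulator with $\mathbb P(Z_i=1)=\omega$. With probability tending to $1$, all words $Z\oplus s$ with admissible $s$ lie in the ball of radius $(\omega+\Lambda)n+n^{2/3}$ around $0$. Applying Lemma 4 to this one set and letting $\omega$ approach $\omega_t$ gives
$$\Delta\big(1-\bar h(\omega_t+\Lambda)\big)\subset\mathcal R_t^{\mathrm c}(\mathcal N_G,\Lambda). \tag{3}$$

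For $\mathcal N^+$ take $\alpha=\beta=0$, so that $Z_i=0$ whenever $x_i=0$. Let $E_x$ consist of the words with at most $\Lambda n$ ones on the zeros of $x$. If $x$ has $k$ zeros and $|k-n/2|\le n^{2/3}$, which happens with probability tending to $1$, then
$$|E_x|=2^{n-k}\operatorname{vol}(k,\Lambda n)\le2^{n(1+\bar h(2\Lambda))/2+o(n)} .$$
Lemma 4 therefore gives
$$\Delta\big(\tfrac12(1-\bar h(2\Lambda))\big)\subset\mathcal R_d(\mathcal N^+,\Lambda). \tag{4}$$

We turn to the converses. Expression (2) is affine in the modulator, so a modulator of type $r$ can be replaced by one of type $d$ without loss. The next lemma converts a good code into sets with small neighbourhoods.

**Lemma 5.** If a modulated code has success probability at least $1-\varepsilon$, then there are sets $A_x\subset\{0,1\}^n$ with
$$\mathbb P(Z\in A_X)\ge1-2\varepsilon,\qquad|\Gamma^{\Lambda n}A_x|\le2^{n+1}/M\quad\text{for all }x .$$
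If the decoder does not depend on $x$, neither does $A_x$.

For CHSH we oppose this with an isoperimetric inequality. Write $w\in\{0,1\}^{2n}$ as $n$ pairs $(w_{i,0},w_{i,1})$. For $x\in\{0,1\}^n$, define the words $\operatorname{par}(w)$ and $w[x]$ of length $n$ by
$$\operatorname{par}(w)_i:=w_{i,0}\oplus w_{i,1},\qquad w[x]_i:=w_{i,x_i}.$$
For each $x$, the map $w\mapsto(w[x],w[\bar x])$ merely permutes the $2n$ coordinates.

**Lemma 6.** For every $B\subset\{0,1\}^{2n}$ and every integer $r$,
$$|\Gamma^rB|\ge|\operatorname{par}(B)|\cdot\operatorname{vol}(n,r).$$

*Proof of statement 1) of Theorem 1.* Consider a code for $\mathcal N^+$ with a deterministic modulator $\alpha(x),\beta(y)$ and success probability at least $31/32$. Take the sets $A_x$ of Lemma 5 and translate them to $A'_x:=A_x\oplus\alpha(x)$. Describe Bob's modulator by the words $w(y)\in\{0,1\}^{2n}$ with pairs $(\beta_i(y),\beta_i(y)\oplus y_i)$. Then
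$$\operatorname{par}(w(y))=y,\qquad Z=w(Y)[X]\oplus\alpha(X).$$
Hence $\mathbb P(w(Y)[X]\notin A'_X)\le1/16$. Let $B$ be the set of those $w(y)$ for which $w(y)[x]\notin A'_x$ holds for at most a fraction $1/8$ of all $x$. Markov's inequality gives $|\operatorname{par}(B)|\ge2^{n-1}$.

Put $r:=\max\{0,\lfloor2\Lambda n-2\sqrt n\rfloor\}$. Let $w'\in\Gamma^rB$, and choose $w\in B$ with $d(w,w')\le r$. The function $D(x):=d(w[x],w'[x])$ satisfies $D(x)+D(\bar x)=d(w,w')$. For uniform $x$ it is a sum of $n$ independent bits, with mean $d(w,w')/2$ and variance at most $n/4$. By Chebyshev's inequality it lies within $\sqrt n$ of its mean with probability at least $3/4$. In that event both $D(x)$ and $D(\bar x)$ are at most $\Lambda n$. (If $r=0$, both vanish.)

Each of the conditions $w[x]\in A'_x$ and $w[\bar x]\in A'_{\bar x}$ fails with probability at most $1/8$. So at least half of all $x$ satisfy
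$$w'[x]\in\Gamma^{\Lambda n}A'_x\quad\text{and}\quad w'[\bar x]\in\Gamma^{\Lambda n}A'_{\bar x}. \tag{5}$$
For fixed $x$, on the other hand, at most $(2^{n+1}/M)^2$ words $w'$ satisfy (5). Counting the pairs $(w',x)$ in both ways and using Lemma 6, we obtain
$$\tfrac12\cdot2^{n-1}\operatorname{vol}(n,r)\le\tfrac12|\Gamma^rB|\le(2^{n+1}/M)^2 .$$
Equivalently,
$$M^2\le\frac{2^{n+4}}{\operatorname{vol}(n,r)}. \tag{6}$$
As $r/n\to2\Lambda$, every achievable pair has $R_A+R_B\le\frac12(1-\bar h(2\Lambda))$. The remaining inclusions are (3), (4), and the fact that Charlie may ignore $x$. ∎

For a general game we use a coupling in place of Lemma 6. It shows that block processing cannot move the residual noise further from the uniform distribution than single-letter processing can.

**Lemma 7.** For every XOR game and every block modulator of type $d$, there is a random word $U$, defined jointly with $(X,Y)$, which is uniform on $\{0,1\}^n$, is independent of $X$, and satisfies
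$$\mathbb E\,d(Z,U)\le n\big(\tfrac12-\omega_r\big).$$

*Proof of statement 1) of Theorem 2.* For $\Lambda<\frac12-\omega_r$ the regions are nontrivial by (3). Conversely, suppose a pair with $R_A+R_B>0$ is achievable on $\mathcal N_G^+$ with modulators of type $d$. Choose $\tau\in(0,1/2)$ with $h(\tau)<R_A+R_B$. The sets of Lemma 5 satisfy, uniformly in $x$,
$$2^{-n}|\Gamma^{(\Lambda+\tau)n}A_x|\le2\operatorname{vol}(n,\tau n+1)/M\longrightarrow0 .$$
The word $U$ of Lemma 7 is uniform and independent of $X$. So, with probability tending to $1$, we have both $U\notin\Gamma^{(\Lambda+\tau)n}A_X$ and $Z\in A_X$, and therefore $d(Z,U)>(\Lambda+\tau)n$. Lemma 7 now forces $\Lambda+\tau\le\frac12-\omega_r$. ∎

The remaining converses for modulated codes need only the entropy of the noise.

**Lemma 8.** A causal modulator of type $t$ satisfies $H(Z)\ge nh(\omega_t)$. For the CHSH game, every block modulator of type $e$ satisfies $H(Z)\ge n/2$.

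We combine this with Harper's theorem [15]: if $k,r\ge0$ are integers and $A\subset\{0,1\}^n$ has $|A|\ge\operatorname{vol}(n,k)$, then $|\Gamma^rA|\ge\operatorname{vol}(n,k+r)$.

*Proof of the remaining statements of Theorems 1 and 2.* Consider codes for $\mathcal N_G$ with error $\varepsilon_n\to0$ and $H(Z)\ge nh(\omega)$, where $\omega\le1/2$. The set $A$ of Lemma 5 is nonempty for large $n$ and satisfies $H(Z)\le1+\log|A|+2\varepsilon_nn$. Thus $|A|\ge\operatorname{vol}(n,k_n)$ for integers $k_n\ge0$ with $k_n/n\to\omega$. Harper's theorem and Lemma 5 give
$$\operatorname{vol}(n,k_n+\lfloor\Lambda n\rfloor)\le2^{n+1}/M,$$
so that $R_A+R_B\le1-\bar h(\omega+\Lambda)$. Together with Lemma 8 and (3), this proves statement 2) of both theorems and statement 3) of Theorem 1.

Statement 4) of Theorem 1 is immediate for $\Lambda\ge1/4$. For $\Lambda\le1/4$, the difference of the two sum capacities is
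$$f(\Lambda)=1-h(\omega_e+\Lambda)-\tfrac12\big(1-h(2\Lambda)\big).$$
Its derivative $h'(2\Lambda)-h'(\omega_e+\Lambda)$ is positive for $\Lambda<\omega_e$ and negative for $\Lambda>\omega_e$. The minimum of $f$ on $[0.04,1/4]$ is therefore taken at an endpoint. We have $f(0.04)>0.305-0.299>0$ and $f(1/4)=1-h(\omega_e+1/4)>0$. ∎

**Remark 2.** Popescu–Rohrlich boxes make $Z=0$ and, as observed in [1], allow communication for all $\Lambda<1/2$. By statement 3) of Theorem 1, for $0.39\le\Lambda<1/2$ they succeed where even entangled block modulators fail.

The three final lemmas concern unrestricted codes. The first two together are statement 1) of Theorem 3.

**Lemma 9.** On $\mathcal N^+$ with an omniscient jammer and $\Lambda>3/16$, every sequence of classical unrestricted codes whose success probability tends to $1$ has bounded $M$.

**Lemma 10.** On $\mathcal N^+$ with an omniscient jammer, some pair $(0,R_B)$ with $R_B>0$ is achievable by classical unrestricted codes if $\Lambda<3/16$, and by entangled ones if $\Lambda<2/\pi^2$.

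For statement 2), take a finite two-player game with question distribution $p$ and winning predicate $W(x,y,\alpha,\beta)\in\{0,1\}$. Define a channel $\mathcal M_W$ whose states are the questions, whose input letters are $(a,\alpha)$ and $(b,\beta)$ with bits $a,b$, and whose output is
$$c=W(x,y,\alpha,\beta)\cdot(a\oplus b)\oplus s .$$
Letting a signal pass only when a game is won is an idea of [4], [5].

**Lemma 11.** Suppose the game has a perfect entangled strategy and classical winning probability at most $\varepsilon/8$. Let the jammer be blind. For $\Lambda\ge\varepsilon$, every classical unrestricted code for $\mathcal M_W$ with $M\ge2$ has success probability at most $7/8$. For every $\Lambda$, the entangled rate region is $\Delta(1-\bar h(\Lambda))$. This region contains that of any channel whose only output is a bit to which $s$ is added.

The magic square game has a perfect entangled strategy and no perfect classical one [16]. By Raz's theorem [17], if a finite two-player game has classical value below $1$, then the classical value of its $k$-fold parallel repetition tends to $0$. The repeated game still has a perfect entangled strategy. So Lemma 11 applies for every $\varepsilon>0$, which proves statement 2) of Theorem 3.

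## IV. Proofs of Auxiliary Statements

*Proof of Lemma 5.* Let $A_x$ be the set of $z$ such that $\mathrm{sp}_x(z\oplus s)\ge1/2$ for all admissible $s$. By (2), $\frac12\mathbb P(Z\notin A_X)\le\varepsilon$. For fixed $x$ the decoding sets are disjoint, so $\sum_e\mathrm{sp}_x(e)\le2^n/M$. Every element of $\Gamma^{\Lambda n}A_x$ contributes at least $1/2$ to this sum. ∎

*Proof of Lemma 6.* We use induction on $n$, for all $r$ at once. The case $n=0$ is clear. For $k\in\{0,1\}^2$, let $B_k$ be the set of words of $n-1$ pairs that lie in $B$ when the pair $k$ is appended. Define $N_k$ in the same way from $\Gamma^rB$. Put
$$B_{\rm ev}:=B_{00}\cup B_{11},\qquad B_{\rm od}:=B_{01}\cup B_{10}.$$
Then $|\operatorname{par}(B)|=|\operatorname{par}(B_{\rm ev})|+|\operatorname{par}(B_{\rm od})|$. Each of $00,11$ has distance one from each of $01,10$. Therefore
$$N_{00}\cup N_{11}\supset\Gamma^rB_{\rm ev},\qquad N_{00}\cap N_{11}\supset\Gamma^{r-1}B_{\rm od}.$$
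Adding the sizes of the union and the intersection gives
$$|N_{00}|+|N_{11}|\ge|\Gamma^rB_{\rm ev}|+|\Gamma^{r-1}B_{\rm od}| .$$
In the same way, $|N_{01}|+|N_{10}|\ge|\Gamma^rB_{\rm od}|+|\Gamma^{r-1}B_{\rm ev}|$. We add these inequalities and apply the induction hypothesis to all four terms:
$$|\Gamma^rB|\ge|\operatorname{par}(B)|\,\big(\operatorname{vol}(n-1,r)+\operatorname{vol}(n-1,r-1)\big).$$
By Pascal's rule the bracket equals $\operatorname{vol}(n,r)$. ∎

*Proof of Lemma 7.* The coupling is built letter by letter, as in Marton's method [18]. We condition on past outputs and future states, as in the Gel'fand–Pinsker converse [19]. The construction was suggested by the proof of the contraction principle for Rademacher averages [20].

Leave Alice's modulator aside at first, and put $V_i:=g(X_i,Y_i)\oplus\beta_i(Y)$. We construct bits $T_1,\dots,T_n$ in this order. Given $T_{<i}$, define
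$$K_i:=(T_{<i},X_{<i},Y_{>i}),\qquad m_i:=\mathbb E\big[(-1)^{V_i}\,\big|\,K_i,X_i\big].$$
If $(-1)^{V_i}m_i>0$, obtain $T_i$ by flipping $V_i$ with probability $|m_i|/(1+|m_i|)$, using fresh randomness. Otherwise put $T_i=V_i$. Given $(K_i,X_i)$, the likelier value of $V_i$ has probability $(1+|m_i|)/2$. Hence
$$T_i\text{ is uniform given }(K_i,X_i),\qquad\mathbb P(T_i\ne V_i)=\tfrac12\mathbb E|m_i| . \tag{7}$$

We claim that, for every $i$,
$$T_{\le i}\text{ is uniform and independent of }(X,Y_{>i}). \tag{8}$$
For $i=0$ there is nothing to show. The pair $(X_{\le i},T_{\le i})$ is a function of $X_{\le i}$, $Y$ and the fresh randomness. Since the state pairs are independent across positions, it is conditionally independent of $X_{>i}$ given $Y_{>i}$. So in (7) we may condition on $X_{>i}$ as well: $T_i$ is uniform given $(T_{<i},X,Y_{>i})$. Together with (8) for $i-1$, this gives (8) for $i$.

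Next we bound $\mathbb E|m_i|$. By (8) for $i-1$ and the independence of the state pairs, $K_i$ is independent of $(X_i,Y_i)$. Moreover, $(K_i,\beta_i)$ is a function of $X_{<i}$, $Y$ and the fresh randomness, so it is conditionally independent of $X_i$ given $Y_i$. For every value $k$ of $K_i$ there is thus a conditional distribution $q_k$ such that, for single letters $x,y,\beta$,
$$\mathbb P(X_i=x,Y_i=y,\beta_i=\beta\mid K_i=k)=p(x,y)\,q_k(\beta|y).$$
It follows that
$$\mathbb E\big[|m_i|\,\big|\,K_i=k\big]=\sum_x\Big|\sum_{y,\beta}p(x,y)q_k(\beta|y)(-1)^{g(x,y)\oplus\beta}\Big| .$$
The right side equals $1-2\mathbb P(Z=1)$ for the single-letter modulator in which Bob uses $q_k$ and Alice outputs $1$ exactly when the inner sum is negative. By (1) it is at most $1-2\omega_r$. So (7) gives $\mathbb P(T_i\neq V_i)\le\frac12-\omega_r$.

Finally put $U:=T\oplus\alpha(X)$. By (8) with $i=n$, this word is uniform and independent of $X$. Since $Z=V\oplus\alpha(X)$, we have $d(Z,U)=d(V,T)$. ∎

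*Proof of Lemma 8.* For a causal modulator, condition on $(X_{<i},Y_{<i},\alpha_{<i},\beta_{<i})$ and, in the classical case, on the shared randomness. These data determine $Z_{<i}$ and are independent of $(X_i,Y_i)$. In the entangled case they also determine the joint quantum state before step $i$. Conditionally, step $i$ is therefore a single-letter modulator of type $t$. By (1), $H(Z_i|Z_{<i})\ge h(\omega_t)$, and the chain rule gives the first claim.

The second claim is an application of the information causality argument [21]. Let $W$ be uniform on $\{0,1\}^{2n}$. Run Bob's modulator on the uniform word $y=\operatorname{par}(W)$, and put $L:=W[0\dots0]\oplus\beta$. Let $Q$ be Alice's system before her measurement. It is independent of $W$, and $L$ consists of $n$ classical bits, so
$$I(W;QL)=I(W;L|Q)\le n .$$
Measuring $Q$ with a fixed input $x$ yields $\alpha\oplus L=W[x]\oplus Z$. By data processing,
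$$I(W[x];QL)\ge n-H(Z|X=x).$$
The words $W[x]$ and $W[\bar x]$ are independent and together make up $W$. Strong subadditivity gives
$$I(W[x];QL)+I(W[\bar x];QL)\le I(W;QL)\le n .$$
Hence $H(Z|X=x)+H(Z|X=\bar x)\ge n$. Averaging over $x$ yields $H(Z)\ge H(Z|X)\ge n/2$. ∎

*Proof of Lemma 9.* We combine Lemma 7 with the counting argument behind the Plotkin and Johnson bounds. Fix an integer $\ell$ with $\Lambda(1-1/\ell)>3/16$. Consider a code with error $\varepsilon$ and $M\ge2\ell$. We may fix the shared randomness at its best value. By Markov's inequality, there are $\ell$ message pairs with error at most $2\varepsilon$ each.

For the $j$-th of these pairs, the two encoders form a block modulator of type $d$. Its residual noise $Z^{(j)}$ is the output before jamming. Lemma 7 couples $(X,Z^{(j)})$ with a uniform word $U$ independent of $X$, so that $\mathbb E\,d(Z^{(j)},U)\le n/4$. The law of $(X,U)$ is the same for all $j$. We can therefore realise all $\ell$ couplings with one common pair $(X,U)$.

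Let $j\ne j'$. With probability at least $1-4\varepsilon$, the decoder $\varphi(\cdot,X)$ is correct on the entire balls of radius $\Lambda n$ around both $Z^{(j)}$ and $Z^{(j')}$. These balls are then disjoint, so their centres have distance at least $2\Lambda n-1$.

Let $k_i$ be the number of $j$ with $Z^{(j)}_i\ne U_i$. The average of $\mathbb Ek_i$ over $i$ is at most $\ell/4$. The function $k\mapsto k(\ell-k)$ is concave, and increasing on $[0,\ell/2]$. For large $n$ we get
$$\binom\ell2(1-4\varepsilon)(2\Lambda n-1)\le\mathbb E\sum_{j<j'}d(Z^{(j)},Z^{(j')})=\sum_i\mathbb E\,k_i(\ell-k_i)\le\frac{3\ell^2n}{16}.$$
For large $n$ and small $\varepsilon$ this contradicts the choice of $\ell$. Hence $M<2\ell$ eventually. ∎

*Proof of Lemma 10.* For an angle $\theta$, consider the following use of one letter. The senders share $(|00\rangle+|11\rangle)/\sqrt2$. Alice measures the Pauli matrix $\sigma_3$ if $x=0$ and $\sigma_1$ if $x=1$. Bob measures $\cos\theta\,\sigma_3+(-1)^y\sin\theta\,\sigma_1$. Both transmit their outcome bits. The output $z$ before jamming satisfies
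$$\mathbb E[(-1)^z\mid x]=\mu_x(\theta),\qquad\mu_0:=\cos,\quad\mu_1:=\sin .$$
For $\theta=0,\frac\pi2,\pi,\frac{3\pi}2$, the same means are obtained classically: Alice transmits $0$, and Bob transmits $0$, $y$, $1$, $y\oplus1$ respectively.

Let $\Theta$ be uniform on these four angles in the classical case, and uniform on $[0,2\pi)$ in the entangled case. With an independent copy $\Theta'$, put $\kappa:=\mathbb E|\mu_x(\Theta)-\mu_x(\Theta')|$. This does not depend on $x$. Classically, $\kappa=3/4$. In the entangled case, $\Theta+\Theta'$ and $\Theta-\Theta'$ are independent and uniform modulo $2\pi$, so
$$\kappa=2\,\mathbb E\Big|\sin\frac{\Theta+\Theta'}2\,\sin\frac{\Theta-\Theta'}2\Big|=\frac8{\pi^2}.$$
In both cases the assumption on $\Lambda$ says that $\delta:=\kappa/2-2\Lambda>0$.

Draw independent copies $\theta_{v,i}$ of $\Theta$. To send $v$, Bob uses $\theta_{v,i}$ at position $i$. Charlie knows $x$, so he can compute $\mu_{v,i}:=\mu_{x_i}(\theta_{v,i})$ and
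$$F_{v,v'}(c):=\sum_i\operatorname{sgn}(\mu_{v,i}-\mu_{v',i})\Big((-1)^{c_i}-\frac{\mu_{v,i}+\mu_{v',i}}2\Big).$$
He outputs $v$ if $F_{v,v'}(c)>0$ for all $v'\ne v$. There is at most one such $v$, because $F_{v,v'}=-F_{v',v}$.

Suppose $v$ is sent, and evaluate $F_{v,v'}$ at the output before jamming. Over the random angles, states and outcomes, the summands are independent, lie in $[-2,2]$ and have mean $\kappa/2$. James can lower the sum by at most $2\Lambda n$. By Hoeffding's inequality and a union bound, he can cause an error with probability at most $M_Be^{-n\delta^2/8}$. For a sufficiently small positive rate this tends to zero, and some fixed choice of angles does at least as well as the average. ∎

*Proof of Lemma 11.* The classical bound uses the symmetrization attack [22], [23]. Let $m$ be the message pair and $Z$ the output before jamming. Fixing $m$, the shared randomness and all states outside position $i$ leaves a classical strategy for one game. Since $Z_i=1$ requires this game to be won, $\mathbb P(Z_i=1)\le\varepsilon/8$. For $\Lambda\ge\varepsilon$, Markov's inequality gives $\mathbb P(|Z|>\Lambda n)\le1/8$.

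James draws an independent copy $(m',Z')$ of $(m,Z)$. He sends $Z'$ if it is admissible, and $0$ otherwise. By symmetry, the events $\varphi(Z\oplus Z')=m$ and $\varphi(Z\oplus Z')=m'$ are equally likely. They occur together only if $m=m'$. The success probability against this random jamming word, and hence against some fixed admissible one, is at most
$$\tfrac12\big(1+\tfrac1M\big)+\tfrac18\le\tfrac78 .$$

Entangled senders win every game and obtain the channel $c=a\oplus b\oplus s$. Lemma 4, applied to the ball of radius $\Lambda n$, shows that their region contains $\Delta(1-\bar h(\Lambda))$.

For the outer bound, take any channel whose output is a binary word plus $s$, and any code for it. Let $s$ be uniform on the ball of radius $\Lambda n$. Whatever the senders do, the output falls into a decoding set $D_m$ with probability at most $|D_m|/\operatorname{vol}(n,\Lambda n)$. The success probability is thus at most $2^n/(M\operatorname{vol}(n,\Lambda n))$, which gives $R_A+R_B\le1-\bar h(\Lambda)$. ∎

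## V. Conclusion

Advance knowledge of the states can raise the rate of classical modulated codes. For interference given by a two-player XOR game, however, it does not raise the jamming power that they withstand. The separation of [1] therefore holds against all classical block modulators, with the same threshold.

Two questions about $\mathcal N$ remain open. The classical block region for $\Lambda<1/4$ is only enclosed between the two triangles of Theorem 1, and by Remark 1 the inner one is not always tight. We also do not know whether entangled block modulators can communicate for any $\Lambda\ge\sqrt2/4$.

## VI. Appendix

### A. Relation to codes for additive jamming

Csiszár and Narayan [23] determined the capacity of arbitrarily varying channels with constraints. Langberg [24] gave a combinatorial treatment of additive errors chosen without knowledge of the code word. Lemma 4 is a routine variant of their random coding arguments, with two senders and with an error set that depends on the decoder's side information. We include a proof for completeness. It achieves the interior of the rate triangle directly, without time sharing.

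### B. Proof of Lemma 4

Begin with one sender. Let $(F_j)$ be at most $2^n$ subsets of $\{0,1\}^n$. Let $\delta>0$ and $N\ge2n+2$ satisfy $N|F_j|\le2^{(1-\delta)n}$ for all $j$. Draw $c_1,\dots,c_N$ independently and uniformly. On receiving $c$, the $j$-th decoder looks for a unique $m$ with $c\oplus c_m\in F_j$.

Fix $j$ and $e\in F_j$. The message $m$ is decoded wrongly under $e$ only if $c_m\oplus e\oplus c_{m'}\in F_j$ for some $m'\ne m$. Call $m$ *bad from below* if this holds for some $m'<m$. This event is determined by $c_1,\dots,c_m$, and its probability given $c_1,\dots,c_{m-1}$ is at most $2^{-\delta n}$. So any $k$ given messages are all bad from below with probability at most $2^{-\delta nk}$.

A union bound over the at most $2^N$ sets of messages shows that at least $2N/(\delta n)$ messages are bad from below with probability at most $2^{-N}$. Reversing the order of the messages gives the same bound for $m'>m$. There are at most $4^n$ pairs $(j,e)$, and $2\cdot4^n2^{-N}<1$. Hence some code book has error fraction at most $4/(\delta n)$ for all $j$ and all $e\in F_j$.

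For two senders, put $\delta:=(1-\gamma-R_A-R_B)/2$ and let $n$ be large. Apply the above with $F_j=E_j$ to obtain Bob's code book. Apply it again with
$$F_j=\{b_v\oplus e:\ v\le M_B,\ e\in E_j\}$$
to obtain Alice's. Both applications are valid because $M_AM_B2^{\gamma n}\le2^{(1-\delta)n}$. Charlie decodes $u$, subtracts $a_u$, and then decodes $v$. For every $j$ and $e\in E_j$, he errs on at most a fraction $8/(\delta n)$ of the pairs. ∎
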